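\documentclass{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{alg}[thm]{Algorithm}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\rls}{\mathbb{R}}
\newcommand{\expe}{\mathbb{E}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lam}{\lambda}
\newcommand{\pr}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\mi}{Min}
\DeclareMathOperator{\dom}{dom}
\renewcommand{\theenumi}{\roman{enumi}}

\begin{document}

\title[Stochastic proximal minimization]{The geodesic spaces in which stochastic proximal minimization works}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The stochastic proximal point algorithm minimizes a convex integral functional by applying resolvents of randomly chosen marginal functions. Its definition involves only the distance, whereas its convergence theory relies on curvature bounds. We determine where the algorithm works. In a proper geodesic space in which it is well defined, it converges for all convex integral functionals of admissible growth if and only if angles exist and obey the first variation formula. The same condition is equivalent to the law of large numbers for three points, to Jensen's inequality for means, and to the contractivity of convex gradient flows. It forces all tangent cones to be Hadamard spaces. Stability is more restrictive: a complete uniquely geodesic space has nonexpansive resolvents if and only if it is a Hadamard space. This is a converse to a theorem of Jost and Mayer. Finally, in every Busemann space which is not CAT(0) the algorithm has a bias, which we bound from below.
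\end{abstract}

\maketitle

\section{Introduction}

This paper is about the geometry that a metric space must have if convex integral functionals on it are to be minimized by resolvents. Let $(X,d)$ be a geodesic space and $(S,\mu)$ a probability space. We consider functions $f\colon X\times S\to\rls$ such that
\begin{enumerate}
\item $f(\cdot,\xi)$ is convex for each $\xi\in S$, and $f(x,\cdot)$ is integrable for each $x\in X$,
\item for some $o\in X$ and some nonnegative $L\in L^2(\mu)$ we have
\begin{equation}\label{eq:growth}
f(x,\xi)-f(y,\xi)\le L(\xi)\,[1+d(x,o)]\,d(x,y),\qquad x,y\in X,\ \xi\in S.
\end{equation}
\end{enumerate}
The functional to be minimized is
\begin{equation}\label{eq:form}
F(x):=\int_S f(x,\xi)\,\mathrm{d}\mu(\xi).
\end{equation}
The \emph{resolvent} of a function $h\colon X\to(-\infty,\infty]$ with parameter $\lam>0$ is given by
\begin{equation}\label{eq:res}
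J^h_\lam x:=\argmin_{y\in X}\Big[h(y)+\frac1{2\lam}d(x,y)^2\Big],
\end{equation}
and we write $J^\xi_\lam$ if $h=f(\cdot,\xi)$. Our subject is the \emph{stochastic proximal point algorithm} (PPA).

\begin{alg}\label{alg}
Take $x_0\in X$, positive step sizes with $\sum_i\lam_i=\infty$ and $\sum_i\lam_i^2<\infty$, and independent samples $\xi_1,\xi_2,\dots$ from $\mu$. For $i\ge1$ put
\[
x_i:=J^{\xi_i}_{\lam_i}x_{i-1}.
\]
\end{alg}

In the basic example, $\mu$ is a finitely supported measure on $X$ and $f(x,\xi)=\frac12d(x,\xi)^2$. Condition \eqref{eq:growth} then holds, and a minimizer of $F$ is called a \emph{mean} of $\mu$. If $\gamma_{xy}\colon[0,1]\to X$ denotes a geodesic from $x$ to $y$, the algorithm reads
\begin{equation}\label{eq:step}
x_i=\gamma_{x_{i-1}\xi_i}(\tau_i),\qquad \tau_i:=\frac{\lam_i}{1+\lam_i}.
\end{equation}
For $\lam_i=1/i$ this is the recursion in K.-T.~Sturm's law of large numbers \cite{sturm}.

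M.~Ba\v{c}\'ak \cite{bacak} introduced the growth condition \eqref{eq:growth} and proved that in a locally compact Hadamard space the algorithm converges almost surely to a minimizer of $F$, provided there is one. He recommends the method on two grounds: it needs no differentiable structure, and it is stable. Since \eqref{eq:res} makes sense in any metric space, one would like to know how far beyond Hadamard spaces these two advantages reach. We answer both questions.

Theorem \ref{thm:conv} concerns convergence. Among the proper geodesic spaces in which resolvents are well defined, Ba\v{c}\'ak's theorem holds exactly in those where angles exist and the first variation formula is valid. In every other such space there are three points whose mean the algorithm misses almost surely, whatever the step sizes and the starting point. The same condition is necessary and sufficient for Jensen's inequality and for the contractivity of convex gradient flows. It implies no curvature bound, not even locally, and yet it forces every tangent cone to be a Hadamard space (Theorem \ref{thm:cone}).

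Theorem \ref{thm:stab} concerns stability, by which we mean that a step of the algorithm never amplifies an error. A complete uniquely geodesic space has nonexpansive resolvents if and only if it is a Hadamard space. Neither local compactness nor any convexity of the metric is assumed here. Theorem \ref{thm:bias} shows that for Busemann spaces convergence alone already implies the CAT(0) inequality, and it gives an explicit bias when that inequality is violated.

We now place these results in the literature. Incremental proximal methods go back to D.~Bertsekas \cite{bertsekas}. They were carried over to Hadamard spaces in \cite{mm,bacak}, and to spaces with an upper or lower curvature bound by S.~Ohta and M.~P\'alfia \cite{op15}. Recently N.~Pischke \cite{pischke} obtained weak convergence in Hadamard spaces without local compactness, and quantitative versions are due to Pischke and T.~Powell \cite{pp}. The nonexpansiveness of resolvents in Hadamard spaces was proved by J.~Jost \cite{jost} and U.~Mayer \cite{mayer}. All these results give sufficient conditions.

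The work closest to ours is \cite{op17}, where Ohta and P\'alfia isolated a symmetry of first variations which they call \emph{commutativity}. Combining it with semiconvexity of the squared distance, they derived a resolvent inequality and the contractivity of gradient flows. K.~Kuwae \cite{kuwae} derived Jensen's inequality from a related symmetry of orthogonality. The sufficiency half of Theorem \ref{thm:conv} follows the arguments of \cite{op17} and \cite{bacak}, which we repeat for completeness. Our contribution consists of the converse implications and of the geometric conclusions.

Converses have been known mainly for normed spaces. Inner products can be recognized from nonexpansive projections in dimension at least three \cite{phelps}, from the location of means \cite{durier}, and from evolution variational inequalities \cite{rt}. Ohta and Sturm \cite{os} showed that convexity does not guarantee contractivity of gradient flows for non-Euclidean norms. Among Busemann spaces, the CAT(0) spaces are singled out by the Ptolemy inequality \cite{fls}, and M.~Kell \cite{kell} obtained a criterion in terms of nonexpansive projections under additional hypotheses, including uniqueness of geodesics in tangent cones.

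The idea behind Theorem \ref{thm:conv} is that minimality of $F$ and stationarity of the algorithm are expressed by the same first variations, with the two arguments interchanged. We compare the two conditions for a measure which is almost concentrated on two points. For Theorem \ref{thm:stab} we project obliquely onto a geodesic and obtain a nonexpansive map of a triangle side into the Euclidean plane.

\section{Preliminaries}

Our terminology follows \cite{book,bh}. Geodesics are minimizing and have constant speed. A function is \emph{convex} if it is convex along every geodesic, and functions identically equal to $\infty$ are excluded. A space is \emph{proper} if its closed balls are compact; for a geodesic space this means complete and locally compact. A geodesic space is CAT(0) if and only if for all $y,q$ there is a point $m$ such that
\begin{equation}\label{eq:cn}
d(a,m)^2\le\tfrac12d(a,y)^2+\tfrac12d(a,q)^2-\tfrac14d(y,q)^2\qquad\text{for every }a.
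\end{equation}
A complete metric space with this property is automatically geodesic \cite[Section 2]{sturm} and is called a \emph{Hadamard space}.

We call a geodesic space $X$ \emph{strictly convex} if
\begin{itemize}
\item[(S1)] each function $d(\cdot,p)^2$ is strictly convex along nonconstant geodesics,
\item[(S2)] the point $\gamma_{yq}(t)$ depends continuously on $(y,q)$ for each $t\in[0,1]$.
\end{itemize}
The point $\gamma_{yq}(t)$ minimizes $(1-t)d(\cdot,y)^2+t\,d(\cdot,q)^2$, so geodesics are unique by (S1). In a proper space, (S2) follows from this uniqueness by compactness. Uniqueness of geodesics is also needed for \eqref{eq:step} to be unambiguous. The next lemma thus shows that, for proper spaces, strict convexity says precisely that resolvents of squared distances and of convex lsc functions are well defined.

\begin{lem}\label{lem:well}
If $X$ is proper and strictly convex, then \eqref{eq:res} has exactly one solution for every convex lsc $h$, every $x$ and every $\lam>0$. Conversely, if $X$ is uniquely geodesic and each of these problems has at most one solution, then \emph{(S1)} holds.
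\end{lem}

\begin{proof}
Let $y\in\dom h$. The function $h$ is bounded below on the compact unit ball about $y$, so convexity gives $h\ge-C(1+d(\cdot,y))$ for some $C$. The objective in \eqref{eq:res} is therefore coercive, lsc and strictly convex.

For the converse let $\gamma$ be a nonconstant geodesic and $\varphi(t):=\frac12d(p,\gamma(t))^2$. For $\beta\in\rls$ the function
\begin{equation}\label{eq:segment}
h(\gamma(t)):=\beta t\quad(0\le t\le1),\qquad h:=\infty\ \text{ elsewhere},
\end{equation}
is convex and lsc. Hence $\varphi(t)+\beta t$ has a unique minimizer $t(\beta)\in[0,1]$. It is continuous in $\beta$ by compactness, and it attains the values $0$ and $1$ because $\varphi$ is Lipschitz. So it attains every value. Thus $\varphi$ has at each point a supporting line which touches the graph only there, and $\varphi$ is strictly convex.
\end{proof}

In the rest of this section $X$ is strictly convex. Define the \emph{pairing}
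\begin{equation}\label{eq:pair}
\pr pq_x:=\lim_{t\downarrow0}\frac{d(p,x)^2-d(p,\gamma_{xq}(t))^2}{2t}.
\end{equation}
By convexity the quotient increases as $t$ decreases, so the limit is a supremum over $t\in(0,1]$. For $p,q\ne x$ put
\[
c_x(p,q):=\frac{\pr pq_x}{d(x,p)\,d(x,q)}\in[-1,1].
\]
This is the rate at which the distance to $p$ decreases when we leave $x$ towards $q$ with unit speed. In Hilbert space, $\pr pq_x$ is the inner product of $p-x$ and $q-x$. We say that the pairing is \emph{symmetric} if $\pr pq_x=\pr qp_x$ for all $x,p,q$. This is the commutativity of \cite{op17}.

The definition gives $c_x(p,p)=1$ and
\begin{equation}\label{eq:basic}
\pr p{\gamma_{xq}(t)}_x=t\pr pq_x,\qquad 2\pr pq_x\ge d(p,x)^2-d(p,q)^2.
\end{equation}
By (S2) the pairing is a supremum of continuous functions. Hence $\pr pq_x$ and $c_x(p,q)$ are lsc in $(x,p,q)$.

\begin{lem}\label{lem:sym}
Each of the following conditions implies that the pairing is symmetric.
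\begin{enumerate}
\item\label{i:sym:a} $c_m(y,a)+c_m(a,q)\le0$ whenever $y\ne q$, the point $m$ is interior to $\gamma_{yq}$, and $a\ne m$.
\item\label{i:sym:b} $c_x(q,a)\le\max\{c_x(a,q),0\}$ whenever $a,q\ne x$.
\end{enumerate}
\end{lem}

\begin{proof}
Assume \eqref{i:sym:a} and let $y,a\ne x$. Put $\varphi(t):=\frac12d(a,\gamma_{xy}(t))^2$ and $m:=\gamma_{xy}(t)$ for small $t>0$. We apply \eqref{i:sym:a} with $q=x$ and use the convexity of $\varphi$ to get
\[
c_m(y,a)\le-c_m(a,x)=\frac{-\varphi'_-(t)}{d(x,y)\,d(m,a)}\le\frac{-\varphi'_+(0)}{d(x,y)\,d(m,a)}.
\]
Since $-\varphi'_+(0)=\pr ay_x$, lower semicontinuity yields $c_x(y,a)\le c_x(a,y)$ as $t\to0$. Now interchange $a$ and $y$.

Assume \eqref{i:sym:b}. Then $c_x(q,a)=c_x(a,q)$ as soon as one of these numbers is positive. In the situation of \eqref{i:sym:a} we have
\[
c_m(a,y)+c_m(a,q)\le0\qquad\text{and}\qquad c_m(y,a)+c_m(q,a)\le0,
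\]
because $d(a,\cdot)^2$ is convex along $\gamma_{yq}$ and because $m$ minimizes $d(\cdot,y)+d(\cdot,q)$. The first inequality gives \eqref{i:sym:a} if $c_m(y,a)>0$, and the second if $c_m(a,q)>0$. The remaining case is trivial.
\end{proof}

Let $\alpha$ and $\beta$ be the unit speed geodesics from $x$ to $p$ and to $q$. The cosine of their comparison angle is
\[
C(s,t):=\frac{s^2+t^2-d(\alpha(s),\beta(t))^2}{2st}.
\]
Alexandrov's upper angle $\angle_x(p,q)\in[0,\pi]$ is defined by $\cos\angle_x(p,q)=\liminf_{s,t\to0}C(s,t)$. It satisfies the triangle inequality in every metric space \cite[Proposition I.1.14]{bh}. We say that \emph{angles exist} if the lower limit is always a limit, and that the \emph{first variation formula} holds if always $c_x(p,q)=\cos\angle_x(p,q)$.

\begin{lem}\label{lem:angle}
If the pairing is symmetric, then angles exist and the first variation formula holds.
\end{lem}

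\begin{proof}
Let first $\alpha$ be the unit speed geodesic from an arbitrary point $y\neq p$ to $p$, and let $a\in X$. Put $\ell:=d(y,p)$ and $e:=\ell-d(a,p)$. By symmetry and \eqref{eq:basic}, the right derivative of $d(a,\alpha(r))^2$ for $r<\ell$ equals
\[
-\frac{2\pr pa_{\alpha(r)}}{\ell-r}\le\frac{d(a,p)^2-(\ell-r)^2}{\ell-r}=2(r-e)+\frac{(r-e)^2}{\ell-r}.
\]
Integration gives
\begin{equation}\label{eq:int}
d(a,\alpha(s))^2\le d(a,y)^2+s^2-2se+\frac{s(s+|e|)^2}{\ell-s},\qquad0\le s<\ell.
\end{equation}

Now let $\alpha,\beta$ issue from $x$ as above and set $c:=c_x(p,q)$. Take $y=x$ and $a=\beta(t)$ in \eqref{eq:int}. Then $e=ct+o(t)$ and $|e|\le t$, so for $s\le t$ we obtain $C(s,t)\ge e/t-2t/(\ell-s)$. For $t\le s$ we interchange $p$ and $q$. Hence $\liminf C\ge c$. On the other hand, for fixed $s$,
\[
\lim_{t\to0}C(s,t)=c_x(\alpha(s),q)=c_x(q,\alpha(s))=c.
\]
So $\liminf C=c$, and the first variation formula holds at every point.

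It remains to show that $\limsup C\le c$. Given $\eps>0$, choose a ball about $x$ which avoids $p,q$ and in which $c_y(p,q)\ge c-\eps$ for all $y$. For small $s,t$ it contains the geodesic from $\alpha(s)$ to $z:=\beta(t)$, since balls are convex. Put
\[
M:=s^2+t^2-2stc,\qquad g:=s\,d(\cdot,p)-t\,d(\cdot,q).
\]
At a point $y\ne z$ of that geodesic, the right derivative of $g$ with respect to arc length is $t\cos B-s\cos A$, where $A:=\angle_y(p,z)$ and $B:=\angle_y(q,z)$. Since $|A-B|\le\angle_y(p,q)$, we have
\[
(t\cos B-s\cos A)^2\le s^2+t^2-2st\cos(A-B)\le M+2\eps st.
\]
Furthermore,
\[
g(\beta(t))-g(\alpha(s))=s\,[s-ct+o(t)]+t\,[t-cs+o(s)]\ge M-\eps st
\]
for small $s,t$. With $\delta:=d(\alpha(s),\beta(t))$ we arrive at
\[
M-\eps st\le\delta\sqrt{M+2\eps st}\le\tfrac12(\delta^2+M+2\eps st).
\]
Thus $\delta^2\ge M-4\eps st$, that is, $C(s,t)\le c+2\eps$.
\end{proof}

The only probabilistic tool we need is the following theorem \cite[Theorem 1]{rs}.

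\begin{thm}[Robbins and Siegmund]\label{thm:rs}
Let $(Y_i)$ and $(Z_i)$ be nonnegative random variables adapted to a filtration $(\cf_i)$, and let $(\delta_i)$ be a summable sequence of nonnegative numbers. If
\[
\expe[Y_i\mid\cf_{i-1}]\le(1+\delta_i)Y_{i-1}-Z_{i-1}+\delta_i
\]
for all $i\ge1$, then almost surely $(Y_i)$ has a finite limit and $\sum_iZ_i<\infty$.
\end{thm}

In particular, let $(\zeta_i)$ be bounded i.i.d.\ real random variables and let $\tau_i$ be as in \eqref{eq:step}. Applying the theorem to $Y_i=(r_i-\expe\zeta_1)^2$, we get the familiar fact that
\begin{equation}\label{eq:scalar}
r_i=(1-\tau_i)r_{i-1}+\tau_i\zeta_i\quad\text{implies}\quad r_i\to\expe\zeta_1\ \text{ almost surely.}
\end{equation}

\section{Main convergence theorem}

We can now describe the spaces in which the stochastic PPA converges. Condition \eqref{i:conv} below is the conclusion of Ba\v{c}\'ak's theorem. Condition \eqref{i:three} is a very weak form of its simplest nontrivial instance.

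\begin{thm}[Convergence of the stochastic PPA]\label{thm:conv}
For a proper strictly convex space $X$ the following are equivalent.
\begin{enumerate}
\item\label{i:conv} Whenever a functional $F$ of the form \eqref{eq:form} has a minimizer, Algorithm \ref{alg} converges almost surely to a random point of $\mi F$, for every choice of the starting point and the step sizes.
\item\label{i:three} For every measure $\frac13(\delta_{a_1}+\delta_{a_2}+\delta_{a_3})$ one can choose the starting point and the step sizes in Algorithm \ref{alg} so that, with positive probability, the mean is a cluster point of the sequence \eqref{eq:step}.
\item\label{i:jensen} If $b$ is the mean of a finitely supported probability measure $\mu$, then $h(b)\le\int h\,\mathrm d\mu$ for every continuous convex $h\colon X\to\rls$.
\item\label{i:flow} For every convex lsc $h\colon X\to[0,\infty]$ and $t>0$, the gradient flow $\Phi_tx:=\lim_{n}(J^h_{t/n})^nx$ exists for $x\in\dom h$, and $\Phi_t$ is nonexpansive.
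\item\label{i:res} For every convex lsc $h$, every $\lam>0$ and all $x,y\in X$,
\begin{equation}\label{eq:resineq}
2\lam\big[h(J^h_\lam x)-h(y)\big]\le d(x,y)^2-d(J^h_\lam x,y)^2.
\end{equation}
\item\label{i:sym} The pairing is symmetric.
\item\label{i:angle} Angles exist and the first variation formula holds.
\end{enumerate}
\end{thm}

\begin{proof}
Conditions \eqref{i:sym} and \eqref{i:angle} are equivalent by Lemma \ref{lem:angle} and the symmetry of angles. Clearly \eqref{i:conv} implies \eqref{i:three}. We first prove that each of \eqref{i:three}, \eqref{i:jensen} and \eqref{i:flow} implies \eqref{i:sym}.

\smallskip
\emph{Each of \eqref{i:three} and \eqref{i:jensen} implies \eqref{i:sym}.}
Assume that the pairing is not symmetric. We claim that there are points $y,a_1,a_2,a_3$ such that the mean $b$ of $\frac13\sum_j\delta_{a_j}$ satisfies
\begin{equation}\label{eq:bad}
\frac13\sum_{j=1}^3d(y,a_j)^2<d(y,b)^2.
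\end{equation}

By Lemma \ref{lem:sym} there are $y\ne q$, a point $m=\gamma_{yq}(t)$ with $0<t<1$, and $a\ne m$ such that $c_m(y,a)+c_m(a,q)>0$. Give the points $p_1:=y$, $p_2:=q$, $p_3:=a$ the weights
\[
w_1:=(1-\eps)(1-t),\qquad w_2:=(1-\eps)t,\qquad w_3:=\eps,
\]
and let $b$ be their mean. As $\eps\to0$ the point $b$ stays bounded, and each of its cluster points minimizes $(1-t)d(\cdot,y)^2+t\,d(\cdot,q)^2$. Hence $b\to m$. By lower semicontinuity we can fix $\eps>0$ so that $b\notin\{y,q,a\}$ and
\[
c_b(y,a)+c_b(a,q)>0.
\]
Put $r_j:=w_jd(b,p_j)>0$. Since $\sum_jw_jd(\cdot,p_j)^2$ cannot decrease when we leave $b$ towards $q$, we have $\sum_jw_j\pr{p_j}q_b\le0$, that is,
\[
r_1c_b(y,q)+r_2+r_3c_b(a,q)\le0.
\]
Adding this nonpositive quantity in the second line below, we obtain
\begin{align*}
\frac1{d(b,y)}\sum_jw_j\pr y{p_j}_b&=r_1+r_2c_b(y,q)+r_3c_b(y,a)\\
&\ge(r_1+r_2)\,[1+c_b(y,q)]+r_3\,[c_b(y,a)+c_b(a,q)]>0.
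\end{align*}

Next we slide the three points towards $b$. For small $s>0$ set $t_j:=sw_j$ and $a_j:=\gamma_{bp_j}(t_j)$. Then
\[
\sum_j\big[d(y,a_j)^2-d(y,b)^2\big]=-2s\sum_jw_j\pr y{p_j}_b+o(s)<0,
\]
which is \eqref{eq:bad}. To see that $b$ is the mean of $\frac13\sum_j\delta_{a_j}$, let $z\in X$. We have
\[
d(z,p_j)^2\le\big[d(z,a_j)+(1-t_j)d(b,p_j)\big]^2\le\frac{d(z,a_j)^2}{t_j}+(1-t_j)d(b,p_j)^2.
\]
Since $d(b,a_j)=t_jd(b,p_j)$, this can be rewritten as
\[
d(z,a_j)^2-d(b,a_j)^2\ge sw_j\big[d(z,p_j)^2-d(b,p_j)^2\big].
\]
The right hand sides have a nonnegative sum, and the claim is proved.

Inequality \eqref{eq:bad} contradicts \eqref{i:jensen} for $h=d(y,\cdot)^2$. Moreover, the sequence \eqref{eq:step} for the measure $\frac13\sum_j\delta_{a_j}$ satisfies, by convexity,
\[
d(y,x_i)^2\le(1-\tau_i)d(y,x_{i-1})^2+\tau_id(y,\xi_i)^2.
\]
So \eqref{eq:scalar} shows that, for any starting point and step sizes,
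\begin{equation}\label{eq:miss}
\limsup_{i\to\infty}d(y,x_i)^2\le\frac13\sum_jd(y,a_j)^2<d(y,b)^2\qquad\text{almost surely.}
\end{equation}
This contradicts \eqref{i:three}.

\smallskip
\emph{\eqref{i:flow} implies \eqref{i:sym}.}
By Lemma \ref{lem:sym}\eqref{i:sym:b} it suffices to prove that $0<\kappa<c_x(a,q)$ implies $c_x(q,a)\ge\kappa$. Put $A:=d(x,a)$, $Q:=d(x,q)$ and
\[
g_1:=\frac{d(\cdot,a)^2}{2A},\qquad g_2:=\kappa\,\frac{d(\cdot,q)^2}{2Q}+K,
\]
with a constant $K$. Along the unit speed geodesic $\beta$ from $x$ to $q$, the function $g_2-g_1$ has initial derivative $c_x(a,q)-\kappa>0$. So for every small $r>0$ we can choose $K$ such that $g_1>g_2$ near $x$ and $g_2>g_1$ near $y:=\beta(r)$.

Let $h:=\max\{g_1,g_2\}$. Since $h\ge g_k$, we have $J^h_\lam z=J^{g_k}_\lam z$ whenever $h=g_k$ at the latter point. For small $t$ the flow of $h$ therefore agrees at $x$ with that of $g_1$, and at $y$ with that of $g_2$. These flows are computed from \eqref{eq:step}, and we get
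\[
\Phi_tx=\gamma_{xa}\big(1-e^{-t/A}\big),\qquad\Phi_ty=\gamma_{yq}\big(1-e^{-\kappa t/Q}\big).
\]
As $\Phi_t$ is nonexpansive,
\[
d(\Phi_tx,q)\le d(x,y)+d(\Phi_ty,q)=r+(Q-r)e^{-\kappa t/Q}.
\]
The point $\Phi_tx$ leaves $x$ towards $a$ with initial speed one. Differentiating at $t=0$ gives $c_x(q,a)\ge\kappa(1-r/Q)$, and we let $r\to0$.

\smallskip
\emph{\eqref{i:sym} implies \eqref{i:res}} (cf.\ \cite{op17}).
Let $z:=J^h_\lam x$ and $y\in\dom h$. Compare $z$ with $\gamma_{zy}(t)$ in \eqref{eq:res}, use the convexity of $h$ and let $t\to0$. Together with \eqref{eq:basic} this gives
\[
2\lam\,[h(y)-h(z)]\ge2\pr xy_z=2\pr yx_z\ge d(y,z)^2-d(y,x)^2.
\]

\smallskip
\emph{\eqref{i:res} implies \eqref{i:conv}} (cf.\ \cite{bacak}).
The marginal functions and $F$ are continuous by \eqref{eq:growth}. The map $(x,\xi)\mapsto J^\xi_\lam x$ is measurable, because it takes a value in a given closed set exactly when the infima of the objective over that set and over $X$ coincide, and both can be taken over countable sets.

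Write $L_i:=L(\xi_i)[1+d(x_{i-1},o)]$. From
\[
\frac{d(x_{i-1},x_i)^2}{2\lam_i}\le f(x_{i-1},\xi_i)-f(x_i,\xi_i)\le L_i\,d(x_{i-1},x_i)
\]
we see that the middle term is at most $2\lam_iL_i^2$. Let $z\in\mi F$ and $\cf_i:=\sigma(\xi_1,\dots,\xi_i)$. Then \eqref{eq:resineq} yields, with a constant $C_z$,
\[
\expe\big[d(x_i,z)^2\mid\cf_{i-1}\big]\le(1+C_z\lam_i^2)\,d(x_{i-1},z)^2-2\lam_i[F(x_{i-1})-F(z)]+C_z\lam_i^2.
\]
By Theorem \ref{thm:rs}, almost surely $\liminf F(x_i)=\min F$ and $d(x_i,z)$ converges for all $z$ in a countable dense subset of $\mi F$, hence for all $z\in\mi F$. Since $X$ is proper, a subsequence of $(x_i)$ along which $F$ tends to its minimum has a cluster point $z\in\mi F$. For this $z$ the limit of $d(x_i,z)$ is zero.

\smallskip
\emph{\eqref{i:res} implies \eqref{i:jensen}.}
Take $x=b$ in \eqref{eq:resineq} and integrate over $y$ with respect to $\mu$. The right hand side becomes nonpositive, so $h(J^h_\lam b)\le\int h\,\mathrm d\mu$. We have $d(b,J^h_\lam b)^2\le2\lam[h(b)-h(J^h_\lam b)]$, and $h$ decreases at most linearly with the distance from $b$. Hence $J^h_\lam b\to b$ as $\lam\to0$.

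\smallskip
\emph{\eqref{i:res} implies \eqref{i:flow}} (cf.\ \cite{ags,op17}).
Let $u_\lam(t):=(J^h_\lam)^{\lfloor t/\lam\rfloor}x$. The function $h\circ u_\lam$ is nonincreasing, and the squared step lengths sum to at most $2\lam h(x)$. Hence
\[
d(u_\lam(s),u_\lam(t))^2\le2h(x)\,(|t-s|+\lam).
\]
By the Arzel\`a--Ascoli argument, every sequence $\lam\to0$ has a subsequence along which $u_\lam$ converges pointwise to a curve $u$. Summing \eqref{eq:resineq} and using lower semicontinuity, we find that $h\circ u\le h(x)$ and
\[
d(u(t),y)^2-d(u(s),y)^2\le2(t-s)\,[h(y)-h(u(t))],\qquad s<t,\ y\in X.
\]
Let $v$ be such a limit curve starting at $x'\in\dom h$. Add the last inequality for $u$ with $y=v(t)$ to that for $v$ with $y=u(s)$. The result is
\[
d(u(t),v(t))^2-d(u(s),v(s))^2\le2(t-s)\,[h(u(s))-h(u(t))].
\]
Summation over a partition of $[0,t]$ into $N$ equal parts gives $d(u(t),v(t))^2\le d(x,x')^2+2t\,h(x)/N$. Thus $d(u(t),v(t))\le d(x,x')$. For $x=x'$ this shows that the limit curve is unique, so the flow exists, and it is nonexpansive.
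\end{proof}

By \eqref{eq:miss}, failure is never a matter of slow convergence. The iterates are attracted to a closed ball which does not contain the minimizer. As balls are convex, averaging late iterates along geodesics does not help either.

The \emph{tangent cone} at $x$ is the completion of the Euclidean cone over the geodesics issuing from $x$, equipped with the upper angle; see \cite[II.3.18]{bh}. For spaces with an upper curvature bound it is a Hadamard space by a theorem of Nikolaev \cite[Theorem II.3.19]{bh}. We obtain the same conclusion from the convergence of the algorithm.

\begin{thm}[Tangent cones]\label{thm:cone}
If the conditions of Theorem \ref{thm:conv} hold, then every tangent cone of $X$ is a Hadamard space.
\end{thm}

\begin{proof}
We may assume that $X$ has more than one point. Fix $x$. On the set $V:=(0,\infty)\times X$ put
\[
\pr{(r,p)}{(r',q)}:=rr'\pr pq_x,\qquad\rho(v,w)^2:=\pr vv+\pr ww-2\pr vw.
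\]
By the first variation formula, $\rho$ is the cone pseudometric, so the tangent cone is the completion of $(V,\rho)$. Given $v,w$, write
\[
E(z):=\tfrac12\rho(z,v)^2+\tfrac12\rho(z,w)^2-\tfrac14\rho(v,w)^2.
\]
It is enough to find points $m_t$, defined for a set of parameters $t\to0$, such that
\begin{equation}\label{eq:approx}
\limsup_{t\to0}\rho(z,m_t)^2\le E(z)\qquad\text{for all }z\in V.
\end{equation}
Indeed, \eqref{eq:approx} extends to all $z$ in the completion. The choices $z=v$ and $z=w$ give $\limsup_sE(m_s)\le0$, and the choice $z=m_s$ then shows that $(m_t)$ is Cauchy. Its limit satisfies \eqref{eq:cn}. The same argument shows that the pairs $v,w$ for which \eqref{eq:cn} can be satisfied form a closed set. Using also scale invariance, and identifying $(r,p)$ with $(1,\gamma_{xp}(r))$ for $r\le1$, we may thus assume that $v=(1,p)$ and $w=(1,q)$ with $p,q\ne x$.

We make two steps of the algorithm:
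\[
y_t:=\gamma_{xq}(t),\qquad z_t:=\gamma_{y_tp}(t),\qquad m_t:=\big(\tfrac1{2t},z_t\big).
\]
Apply \eqref{eq:int} with $y=y_t$, $a=x$ and $s=t\,d(y_t,p)$. Here $e=-t\pr pq_x/d(x,p)+o(t)$, and we obtain
\[
\limsup_{t\to0}\pr{m_t}{m_t}\le\tfrac14\big[\pr vv+\pr ww+2\pr vw\big].
\]
For $a\in X$, inequality \eqref{eq:basic} gives
\[
\frac{\pr a{z_t}_x}t\ge\frac{d(a,x)^2-d(a,y_t)^2}{2t}+\frac{d(a,y_t)^2-d(a,z_t)^2}{2t}.
\]
The first term on the right tends to $\pr aq_x$. For $t\le t_0$, the second is at least $[d(a,y_t)^2-d(a,\gamma_{y_tp}(t_0))^2]/(2t_0)$. Letting $t\to0$ and then $t_0\to0$, we see that its lower limit is at least $\pr ap_x$. Therefore
\[
\liminf_{t\to0}2\pr z{m_t}\ge\pr zv+\pr zw,\qquad z\in V.
\]
The two estimates combine to give \eqref{eq:approx}.
\end{proof}

\section{Characterizations of Hadamard spaces}

No compactness is assumed in this section. We begin with the converse to the theorem of Jost and Mayer. Let us say that $X$ has \emph{nonexpansive resolvents} if $d(w,w')\le d(z,z')$ whenever $w$ and $w'$ solve \eqref{eq:res} at $z$ and $z'$, respectively, for the same convex lsc function and the same parameter. The existence of solutions is not required.

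\begin{thm}[Stability of the PPA]\label{thm:stab}
A complete uniquely geodesic space has nonexpansive resolvents if and only if it is a Hadamard space.
\end{thm}

\begin{proof}
Resolvents in Hadamard spaces are nonexpansive by \cite{jost,mayer}. Assume conversely that $X$ has nonexpansive resolvents.

\smallskip
\emph{Step 1: $X$ is strictly convex and the pairing is symmetric.}
Taking $z=z'$ shows that solutions of \eqref{eq:res} are unique, so (S1) holds by Lemma \ref{lem:well}. For $0<t<1$ the map $y\mapsto\gamma_{yq}(t)$ is a resolvent of the convex function $\frac12d(\cdot,q)^2$, and hence nonexpansive. Since $\gamma_{yq}(t)=\gamma_{qy}(1-t)$, we get (S2).

We next show that, for $w\ne w'$,
\begin{equation}\label{eq:N}
\pr z{w'}_w+\pr{z'}w_{w'}\le0\quad\text{implies}\quad d(w,w')\le d(z,z').
\end{equation}
Let $h$ be the function \eqref{eq:segment} with $\gamma=\gamma_{ww'}$ and $\beta=\pr z{w'}_w$. The convex function $h+\frac12d(z,\cdot)^2$ has derivative zero at $w$ in the direction of $w'$. The convex function $h+\frac12d(z',\cdot)^2$ has derivative $-\beta-\pr{z'}w_{w'}\ge0$ at $w'$ in the direction of $w$. So $J^h_1z=w$ and $J^h_1z'=w'$, and \eqref{eq:N} follows.

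Let $a,q\ne x$ and $k:=\max\{c_x(a,q),0\}$. For small $s>0$ let $z$ be the point of $\gamma_{xa}$ at distance $s$ from $x$, and $w'$ the point of $\gamma_{xq}$ at distance $sk$ from $q$. The inequality $d(\cdot,a)\le d(\cdot,z)+d(z,a)$ is an equality at $x$, whence $c_x(z,q)\le c_x(a,q)\le k$. Therefore
\[
\pr z{w'}_x\le sk\,d(x,w')=-\pr qx_{w'},
\]
and \eqref{eq:N} gives $d(x,q)-sk\le d(z,q)$. Letting $s\to0$ we obtain $c_x(q,a)\le k$. By Lemma \ref{lem:sym} the pairing is symmetric, and so Lemma \ref{lem:angle} is available.

\smallskip
\emph{Step 2: oblique coordinates.}
We aim at the inequality
\begin{equation}\label{eq:cos}
d(p,q)^2\ge d(x,p)^2+d(x,q)^2-2\pr pq_x.
\end{equation}
Put $P:=d(x,p)$ and $Q:=d(x,q)$. We may assume $P,Q>0$ and $c_x(p,q)<1$, since otherwise \eqref{eq:cos} follows from the triangle inequality. Fix $\kappa$ with $c_x(p,q)<\kappa<1$, so that $|\kappa|<1$, and let $\sigma\colon[0,Q]\to X$ be the unit speed geodesic from $x$ to $q$. For $z\in X$ set
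\[
M(z):=\min_{0\le t\le Q}\big[d(z,\sigma(t))+\kappa t\big].
\]
Choose a minimizer $T(z)$ and put $R(z):=d(z,\sigma(T(z)))$. The function $M=R+\kappa T$ is $1$-Lipschitz.

Let $R(z)\ge R(z')$, and write $w:=\sigma(T(z))$ and $w':=\sigma(T(z'))$. Let $\tilde z$ be the point of $\gamma_{wz}$ at distance $R(z')$ from $w$. We claim that
\begin{equation}\label{eq:slide}
|T(z)-T(z')|\le d(\tilde z,z')\le d(z,z')+|R(z)-R(z')|.
\end{equation}
Only the first inequality needs proof, and it is trivial if $w=w'$ or $R(z')=0$. Otherwise let $\iota=\pm1$ be the sign of $T(z')-T(z)$. Minimality gives the first order conditions
\begin{equation}\label{eq:foc}
c_w(z,w')\le\iota\kappa,\qquad c_{w'}(z',w)\le-\iota\kappa.
\end{equation}
By symmetry, $c_w(\tilde z,w')=c_w(z,w')$. Since $d(w,\tilde z)=d(w',z')$, we get $\pr{\tilde z}{w'}_w+\pr{z'}w_{w'}\le0$, and \eqref{eq:N} proves the claim.

As $R=M-\kappa T$, inequality \eqref{eq:slide} yields
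\[
(1-|\kappa|)\,|T(z)-T(z')|\le2d(z,z').
\]
Thus $T$ and $R$ are Lipschitz functions.

Clearly $T(q)=Q$ and $R(q)=0$. We also have $T(p)=0$ and $R(p)=P$. To see this, suppose that $T(p)>0$ and let $w':=\sigma(T(p))$. If $R(p)>0$, then \eqref{eq:foc} holds with $z=z'=p$, $w=x$ and $\iota=1$. The proof of \eqref{eq:slide} used nothing else, so it gives $T(p)\le|P-R(p)|$. This is trivially true for $R(p)=0$ as well. By minimality, $R(p)-P\le-\kappa T(p)<T(p)$. Hence $T(p)+R(p)\le P$, which means that $w'$ lies on $\gamma_{xp}$. Then $c_x(p,q)=1$, a contradiction.

\smallskip
\emph{Step 3: the speed of the coordinates.}
Restrict $T$ and $R$ to the unit speed geodesic from $p$ to $q$. We show that
\begin{equation}\label{eq:speed}
\dot T^2+2\kappa\dot T\dot R+\dot R^2\le1
\end{equation}
at each interior point $z$ where both derivatives exist. If $\dot R=0$, this follows from \eqref{eq:slide}. Otherwise we may reverse the orientation, if necessary, and assume $\dot R<0$. In particular $R(z)>0$. Let $e$ be the endpoint ahead of $z$, and let $z'$ be the point at a small distance $s$ ahead of $z$. Use $w,w',\tilde z$ as in Step 2, and put $k:=c_z(w,e)$.

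The point $\tilde z$ lies on $\gamma_{zw}$ at distance $-s\dot R+o(s)$ from $z$. Lemma \ref{lem:angle} gives $d(\tilde z,z')^2=s^2(1+\dot R^2+2k\dot R)+o(s^2)$. By \eqref{eq:slide},
\begin{equation}\label{eq:speed1}
\dot T^2\le1+\dot R^2+2k\dot R.
\end{equation}
To bound $k$ from below, we use $M(z)\le d(z,w')+\kappa T(z')$ and then \eqref{eq:basic}:
\[
M(z')-M(z)\ge d(z',w')-d(z,w')\ge-\frac{2s\,d(z,w')\,c_z(w',e)}{d(z',w')+d(z,w')}.
\]
As $s\to0$ we have $w'\to w$, so $c_z(w,w')\to1$ by lower semicontinuity. The triangle inequality for angles now gives $c_z(w',e)\to k$. Hence $\dot R+\kappa\dot T=\dot M\ge-k$. Since $\dot R<0$, it follows that $k\dot R\le-\dot R(\dot R+\kappa\dot T)$. Inserting this into \eqref{eq:speed1} proves \eqref{eq:speed}.

\smallskip
\emph{Step 4: conclusion.}
Let $\mathbf e_1,\mathbf e_2$ be unit vectors in the Euclidean plane with inner product $\kappa$. By \eqref{eq:speed}, the Lipschitz curve $T\mathbf e_1+R\mathbf e_2$ has speed at most one almost everywhere. It runs from $P\mathbf e_2$ to $Q\mathbf e_1$ in time $d(p,q)$. Consequently
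\[
d(p,q)^2\ge P^2+Q^2-2\kappa PQ,
\]
and we obtain \eqref{eq:cos} by letting $\kappa\downarrow c_x(p,q)$.

Finally, let $m$ be the midpoint of arbitrary points $y,q$ and let $a\in X$. By convexity, $\pr ay_m+\pr aq_m\le0$. Adding \eqref{eq:cos} at the base point $m$ for the pairs $(a,y)$ and $(a,q)$ gives \eqref{eq:cn}.
\end{proof}

If the metric is convex in the sense of Busemann, the gap between convergence and stability disappears. We prove this in the more general setting of \cite{dl}. By a \emph{convex bicombing} we mean a choice of a geodesic $\gamma_{xy}$ for all $x,y$ such that
\begin{equation}\label{eq:busemann}
d(\gamma_{xy}(t),\gamma_{x'y'}(t))\le(1-t)\,d(x,x')+t\,d(y,y'),
\end{equation}
and such that the geodesic chosen between any two points of $\gamma_{xy}$ runs along $\gamma_{xy}$. Every normed space has a convex bicombing, and \emph{Busemann spaces} are the uniquely geodesic spaces which have one. We run \eqref{eq:step} along the chosen geodesics.

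\begin{thm}[Bias of the stochastic PPA]\label{thm:bias}
Let $X$ have a convex bicombing and fail to be \emph{CAT(0)}. Choose $y,q,a$ such that, with $m:=\gamma_{yq}(\frac12)$ and $D:=d(a,m)$,
\[
\Delta:=D^2-\tfrac12d(a,y)^2-\tfrac12d(a,q)^2+\tfrac14d(y,q)^2>0.
\]
Then there is a probability measure $\mu$ on $\{y,q,a\}$ such that, for any starting point and step sizes in Algorithm \ref{alg}, the sequence \eqref{eq:step} and the functional $F=\frac12\int d(\cdot,\xi)^2\,\mathrm d\mu(\xi)$ satisfy
\[
\liminf_{i\to\infty}F(x_i)\ge\inf F+\frac{\Delta^3}{648D^4}\qquad\text{almost surely.}
\]
\end{thm}

\begin{proof}
The points $y,q,a$ are distinct because $\Delta>0$. Let $G:=\frac12d(\cdot,y)^2+\frac12d(\cdot,q)^2$. Then $m$ minimizes $G$, and $\Delta=D^2+G(m)-G(a)\le D^2$. For $0<u\le1$ consider the measure $\frac u2(\delta_y+\delta_q)+(1-u)\delta_a$, whose functional $F_u$ is given by
\[
2F_u=uG+(1-u)\,d(\cdot,a)^2.
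\]

Let $(x_i')$ be the sequence obtained by starting at $m$ and replacing each occurrence of the sample $a$ by $m$. It stays on $\gamma_{yq}$ and converges to $m$ almost surely by \eqref{eq:scalar}. By \eqref{eq:busemann},
\[
d(x_i,x_i')\le(1-\tau_i)\,d(x_{i-1},x'_{i-1})+\tau_iD\,\mathbf 1_{\{\xi_i=a\}}.
\]
Using \eqref{eq:scalar} again, we see that the distance from $x_i$ to the closed ball $B_u$ with center $m$ and radius $(1-u)D$ tends to zero almost surely. Put $\eta:=\Delta^3/(648D^4)$. As $F_u$ is Lipschitz on bounded sets, it suffices to find $u$ with $\inf_{B_u}F_u\ge\inf F_u+\eta$.

Suppose that there is no such $u$, and set
\[
U(u):=\frac2u\inf F_u=\inf\Big[G+\Big(\frac1u-1\Big)d(\cdot,a)^2\Big].
\]
Then $U(1)=G(m)$ and $U\le G(a)$. Given $u<u'\le1$, pick $x\in B_u$ with $F_u(x)<\inf F_u+\eta$. Since $d(x,a)\ge uD$, testing $U(u')$ with $x$ gives
\[
U(u')\le U(u)+\frac{2\eta}u-\Big(\frac1u-\frac1{u'}\Big)u^2D^2.
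\]
We sum this over consecutive members of the grid $u_j:=j^2/N^2$, where $1\le j\le N$. Note that $\sum_j1/u_j<2N^2$ and, with $u_0:=0$,
\[
\sum_{j=1}^{N-1}\Big(\frac1{u_j}-\frac1{u_{j+1}}\Big)u_j^2=1-\sum_{j=0}^{N-1}\frac{(u_{j+1}-u_j)^2}{u_{j+1}}\ge1-\frac4N.
\]
The outcome is $\Delta<4\eta N^2+4D^2/N$. For $N:=\lceil8D^2/\Delta\rceil\le9D^2/\Delta$, each of the two terms is at most $\Delta/2$. This is a contradiction.
\end{proof}

In particular, the theorem of \cite{bacak} holds in a proper Busemann space if and only if that space is a Hadamard space.

\section{Applications}

We close with several classes of spaces. Examples \ref{exa:norm}, \ref{exa:finsler} and \ref{exa:tree} show where the stochastic PPA cannot be relied on. Example \ref{exa:focal} shows that convergence is strictly weaker than stability.

\begin{exa}[Normed spaces]\label{exa:norm}
Along line segments, the sequence \eqref{eq:step} converges to the linear average of $\mu$, whatever the norm. Take the points $(0,0)$, $(1,0)$, $(0,1)$ with equal weights in the plane with the $\ell^1$-norm. The limit is $(\frac13,\frac13)$, where $F=\frac{11}{27}$, while $F(0,0)=\frac9{27}$. Theorem \ref{thm:bias} says that this discrepancy survives in every space with a convex bicombing that is not CAT(0), even if the space contains no piece of a normed plane.
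\end{exa}

\begin{exa}[Finsler manifolds]\label{exa:finsler}
Let $X$ be a complete smooth reversible Finsler manifold which satisfies (S1). For unit speed geodesics $\alpha,\beta$ issuing from $x$ we have
\[
\lim_{\eps\to0}\frac{d(\alpha(\eps s),\beta(\eps t))}\eps=\|s\alpha'(0)-t\beta'(0)\|_x.
\]
If the conditions of Theorem \ref{thm:conv} hold, the tangent cone at $x$ is therefore the normed tangent space. By Theorem \ref{thm:cone} it is CAT(0), and hence Euclidean \cite[Proposition II.1.14]{bh}. Conversely, the first variation formula holds in the Riemannian case. So each of the conditions of Theorem \ref{thm:conv} holds if and only if $X$ is Riemannian.
\end{exa}

\begin{exa}[Spaces without curvature bounds]\label{exa:focal}
On a complete simply connected Riemannian manifold without focal points, the functions $d(\cdot,p)^2$ have positive definite Hessians, so the stochastic PPA converges. Such a manifold can have curvature of both signs \cite{gulliver}. In that case some resolvent expands distances by Theorem \ref{thm:stab}.

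For a singular example, take for each $k\ge1$ a closed cap of intrinsic radius $1/(2k)$ in a round $2$-sphere of radius $1/k$, and glue all the caps at their centers. The resulting space is compact. Its distance functions are convex and are constant on no nontrivial geodesic, so (S1) holds. The pairing is symmetric within each cap. At the common center we have $c=-1$ for points of different caps. At any other point $x$, a point outside the cap of $x$ may be replaced by the center when computing $c_x$. Thus the pairing is symmetric and the stochastic PPA converges, although the curvature is bounded neither above nor below near the center.
\end{exa}

\begin{exa}[Posterior means in tree space]\label{exa:tree}
The BHV tree space \cite{bhv} is glued from Euclidean orthants, and the computation of posterior means in it is a main application of \cite{bacak}. One may wish to compare edge lengths in an $\ell^r$-norm instead, where $1<r<\infty$. The result is still a Busemann space, since this is true of the $\ell^r$-metric on a CAT(0) cube complex \cite{hhp}. If the orthants have dimension at least two and $r\ne2$, it is not CAT(0). By Theorem \ref{thm:bias} the algorithm is then biased already for a posterior distribution supported on three trees. The Euclidean norm is therefore the only member of this family for which the stochastic PPA computes all posterior means.
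\end{exa}

\end{document}
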